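# Coupling Many Probability Distributions at Once in the Variation of Information Metric: A Logarithmic Lower Bound and Alphabet-Free Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vidyasagar's distance between two probability distributions on finite sets is the least variation of information between two random variables having those distributions. Each pair of distributions is allowed its own joint distribution. We ask how much is lost when a single joint distribution must serve every pair in a family. For $k$ distributions, the gluing argument behind the triangle inequality loses a factor of at most $k-1$. We show that a factor of $(1-o(1))\log_2 k$ is unavoidable in the worst case. The example consists of equally spaced points on the segment joining a distribution to its optimal reduced-order approximation. We then show that a factor of $O(\log^3 k)$ always suffices, however large the finite sets are. The gap between these two bounds remains open. It disappears if a small additive error $\eta$ is tolerated: all distributions on all finite sets can then be coupled at once, and the best possible factor is $\Theta(\log(1/\eta))$ as $\eta\to0$.

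# 1 Introduction

## 1.1 Motivation

A quantized noise source is often described by several models, with alphabets of different sizes. To compare two such models $\phi$ and $\psi$, Vidyasagar [1] introduced the distance $d(\phi,\psi)$. It is the minimum of the variation of information $v(X,Y)=H(X|Y)+H(Y|X)$ of [2] over all random variables $X,Y$ with distributions $\phi,\psi$. Thus $d$ measures the information that must be exchanged to translate between two models when they are driven by a well-chosen common source.

A bank of models driven by *one* source has less freedom. The proof of the triangle inequality in [1] glues together two optimal joint distributions, and points out that the third pair may then fail to be optimal. This leads to the question studied here: *Can one assign a random variable $X_\phi$ to each distribution $\phi$ in a family, so that $v(X_\phi,X_\psi)$ is comparable to $d(\phi,\psi)$ for every pair?*

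Later work on $d$ has concentrated on computing a joint distribution of minimum entropy. Hardness is studied in [3], additive guarantees in [4, 5, 6], and approximation schemes in [7, 8]. When these papers treat more than two marginals, they minimize the entropy of the whole tuple. Such guarantees do not ensure that two nearby members of the family are closely coupled.

The closest precedents concern transportation costs. For the total variation metric, one coupling serves all pairs within a factor of 2 [9, 10]. For Wasserstein distances the problem goes back to [9, 12], and Li and Anantharam [11] obtain a factor of $O(\log k)$ for any $k$ distributions. These costs are linear in the joint distribution, so couplings can be averaged freely. In contrast, $v$ is concave. For it, the best bound known to us is the factor $k-1$ obtained by gluing along a tree.

## 1.2 A General Observation

Consider the distributions
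$$\phi=\tfrac1{15}[\,6\ \ 5\ \ 4\ \ 0\,],\qquad \psi=\tfrac1{15}[\,5\ \ 4\ \ 3\ \ 3\,].$$
The optimal coupling splits the 6 into two 3's and matches the other components by size. It gives $d(\phi,\psi)=0.4\log2$.

Now move from $\phi$ to $\psi$ along a straight line in very small steps. In each step a good coupling must match the symbols by position, since any other matching pairs components of visibly different sizes. But the coupling of the endpoints that matches by position, and moves the surplus to the last symbol, has $v=0.4\log 6$. So the matching that is right for the small steps is wrong for the whole trip.

This conflict is the source of our lower bound. It also explains why optimal couplings cannot simply be averaged: they may disagree about which symbol corresponds to which.

## 1.3 Contributions of the Paper

In Section 3 we construct $k$ distributions for which every joint distribution loses a factor of $(1-o(1))\log_2k$ on some pair. Thus the constant factor available for total variation has no analog for $d$.

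In Section 4 we prove that any $k$ distributions on finite sets can be coupled with a loss of $O(\log^3k)$. The bound does not depend on the cardinalities of the sets, the sizes of the probabilities, or the ratios between the distances.

In Section 5 we allow an additive error $\eta$, and couple all distributions on finite sets at once with a factor of $O(\log(1/\eta))$. The example of Section 3 shows that this order is optimal. It follows that the optimal factor is $\Theta(\log k)$ for $k$ distributions when $\eta$ is a fixed negative power of $k$. It is $\Theta(\log q)$, with no additive error, for the distributions having a denominator of at most $q$.

# 2 Joint Realizations of the Metric

## 2.1 Concepts from Information Theory

All distributions have finite support. Logarithms are natural unless a base is shown, and the constants in $O(\cdot)$ are absolute unless stated otherwise. A vector is **sorted** if its components are nonincreasing. We write $\rho(\phi,\psi)=\frac12\|\phi-\psi\|_1$. If $X,Y$ have joint distribution $\theta$ with marginals $\phi,\psi$, then
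$$v(X,Y)=\sum_{i,j}\theta_{ij}\log\frac{\phi_i\psi_j}{\theta_{ij}^2}.$$

We use the following facts from [1]. Both $v$ and $d$ are pseudometrics. The distance $d$ is unchanged by permuting either vector or appending zeros. If $\psi$ is an **aggregation** of $\phi$, that is, obtained by adding together components, then $d(\phi,\psi)=H(\phi)-H(\psi)$. Finally, two joint distributions with a common marginal can be glued into one. By induction, joint distributions with consistent marginals can be glued along the edges of any tree.

A **split** replaces one component $a+b$ by two components $a,b$. The distance between the old and new distributions is
$$c(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b}.$$
This function is increasing in each argument, and
$$c(a,b)\le a\log\frac{e(a+b)}a,\qquad c(a,b)\ge \max\Big\{2a\log2,\ a\log\frac{a+b}a\Big\}\ \text{ if }a\le b. \tag{1}$$
We also use a consequence of $\log x\le x-1$:
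$$\delta\log\frac{eS}{\delta}\le\delta\log\frac Sz+z\qquad(\delta\ge0,\ S,z>0). \tag{2}$$

Let $E_i$ be independent exponential random variables of mean one. The **race** with nonnegative weights $w\neq0$ is won by the index that minimizes $E_i/w_i$. Index $i$ wins with probability proportional to $w_i$. This is the construction of [17] and [10, Proposition 5].

Suppose two races, with weights $w,w'$, use the same $E_i$. If $w_i,w_i'>0$, then $i$ wins both with probability
$$\Big(\sum_j\max\{w_j/w_i,\ w'_j/w'_i\}\Big)^{-1}\ge\frac{\min\{w_i,w_i'\}}{\sum_j\max\{w_j,w_j'\}}.$$
Therefore
$$\Pr\{\text{the winners differ}\}\le\frac{\|w-w'\|_1}{\sum_j\max\{w_j,w'_j\}}. \tag{3}$$

## 2.2 Setting Up the Problem

**Definition 1** *A $(C,\eta)$-**realization** of a family of distributions consists of random variables $X_\phi$ on one probability space, such that $X_\phi$ has distribution $\phi$ and*
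$$v(X_\phi,X_\psi)\le C\,d(\phi,\psi)+\eta$$
*for all $\phi,\psi$ in the family. Let $C_k(\eta)$ be the infimum of those $C$ for which every family of at most $k$ distributions has a $(C,\eta)$-realization. Let $C_\infty(\eta)$ be the corresponding infimum for the family of all distributions on finite sets.*

Relabeling a random variable does not affect $v$. So in constructing a realization we may assume that the distributions are sorted and distinct.

Gluing optimal couplings along a minimum spanning tree gives $C_k(0)\le k-1$. Indeed, every edge on the tree path from $\phi$ to $\psi$ has length at most $d(\phi,\psi)$.

## 2.3 Properties of the Metric

We need two auxiliary distances. Given a nonnegative vector $\alpha$ of total mass $\mu$, sort it and cut $(0,\mu]$ into consecutive intervals whose lengths are its components. Let $s_\alpha(u)$ be the length of the interval containing $u$. For two vectors of mass $\mu$, put
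$$\Lambda(\alpha,\beta)=\int_0^\mu|\log s_\alpha(u)-\log s_\beta(u)|\,du=\int_0^\infty\Big|\sum_{\alpha_i>t}\alpha_i-\sum_{\beta_j>t}\beta_j\Big|\,\frac{dt}t .$$
This is the relative earthmover distance of Valiant and Valiant [16]. As a Wasserstein distance on the line, it is the minimum of $\sum\theta_{ij}|\log\alpha_i-\log\beta_j|$ over nonnegative matrices $\theta$ with marginals $\alpha,\beta$. The second formula shows that it is unchanged when the same components are appended to both vectors.

Next, for $0\le x\le y$ define
$$\omega(x,y)=\omega(y,x)=(y-x)\log\frac{ey}{y-x},$$
with $\omega(x,x)=0$. Then $\omega(x,y)\ge|x-y|$. Moreover, $\omega$ is a metric. It increases when the interval $[x,y]$ is enlarged, and for $x<y<z$ the inequality $\omega(x,z)\le\omega(x,y)+\omega(y,z)$ follows from
$$\frac z{z-x}\le\min\Big\{\frac y{y-x},\frac z{z-y}\Big\}.$$
For two vectors of the same length, put $\Omega(x,y)=\sum_i\omega(x_i,y_i)$.

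The first inequality below is from [16]. Related comparisons between minimum entropy couplings and information spectra appear in [6, 18].

**Lemma 1**

*(a) For sorted distributions, $\rho(\phi,\psi)\le\Lambda(\phi,\psi)\le d(\phi,\psi)$.*

*(b) Any two distributions $x,y$ on a common set have a coupling with*
$$\Pr\{X\ne Y\}=\rho(x,y),\qquad v(X,Y)\le\Lambda(x,y)+4\Omega(x,y).$$

*(c) If $\Lambda(\phi,\psi)\le\lambda\le1$, then $d(\phi,\psi)\le9\lambda\log(e/\lambda)$.*

**Proof:** (a) The number of components of $\phi$ that exceed $t$ is $N_\phi(t)=\int_0^1\mathbf 1\{s_\phi(u)>t\}\,du/s_\phi(u)$. For sorted vectors, $2\rho(\phi,\psi)=\int_0^\infty|N_\phi-N_\psi|\,dt$. If $s\le s'$, then
$$\int_0^\infty\Big|\frac{\mathbf 1\{s>t\}}s-\frac{\mathbf 1\{s'>t\}}{s'}\Big|dt=2\Big(1-\frac s{s'}\Big)\le2\log\frac{s'}s.$$
This gives $\rho\le\Lambda$. For the second inequality, average $|\log\phi_i-\log\psi_j|\le\log(\phi_i\psi_j/\theta_{ij}^2)$ over an optimal $\theta$.

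(b) Let $\gamma$ be the componentwise minimum of $x$ and $y$. Put $\alpha=x-\gamma$ and $\beta=y-\gamma$. These have disjoint supports, and each has mass $\rho=\rho(x,y)$. Form the concatenations $x'=(\gamma,\alpha)$ and $y'=(\gamma,\beta)$. By (1),
$$H(x')-H(x)+H(y')-H(y)=\sum_ic(|x_i-y_i|,\gamma_i)\le\Omega(x,y). \tag{4}$$
Since $x,y$ are aggregations of $x',y'$, part (a) gives
$$\Lambda(\alpha,\beta)=\Lambda(x',y')\le\Lambda(x,y)+\Omega(x,y).$$

Couple $X'\sim x'$ and $Y'\sim y'$ by the identity on $\gamma$, and by overlaying the two interval partitions of $(0,\rho]$ on $\alpha,\beta$. Let $p_\alpha(u)$ be the fraction of the $\alpha$-interval containing $u$ that lies to the left of $u$, and define $p_\beta$ similarly. The cell of the overlay containing $u$ has length at least $p_\alpha p_\beta\min\{s_\alpha,s_\beta\}$. Also $\int\log(1/p_\alpha)=\int\log(1/p_\beta)=\rho$. Hence
$$v(X',Y')\le\Lambda(\alpha,\beta)+4\rho .$$
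Aggregate $X',Y'$ to obtain $X,Y$. Then $\Pr\{X\neq Y\}=\rho$. The triangle inequality and (4) give $v(X,Y)\le\Lambda(x,y)+2\Omega(x,y)+4\rho$, and $4\rho\le2\Omega(x,y)$.

(c) Sort both vectors. Applying (2) with $S=\max\{\phi_i,\psi_i\}$ and $z=\rho S$ gives $\Omega(\phi,\psi)\le2\rho\log(e/\rho)$. Now use (a), (b), and the monotonicity of $t\log(e/t)$ on $(0,1]$. ∎

# 3 A Lower Bound

## 3.1 The Example

Fix an integer $n\ge3$, and let
$$\kappa=\frac2{n(3n+1)},\qquad T=n\lceil\log n\rceil^3.$$
For $t=0,\dots,T$, define a distribution on $\{1,\dots,n+1\}$ by
$$\phi^t=\kappa\Big[\,2n-\frac tT\quad 2n-1-\frac tT\quad\cdots\quad n+1-\frac tT\quad\frac{nt}T\,\Big].$$
The endpoints are
$$\phi^0=\kappa[\,2n\ \cdots\ n+1\ \ 0\,],\qquad\phi^T=\kappa[\,2n-1\ \cdots\ n+1\ \ n\ \ n\,].$$
Up to a permutation, $\phi^0$ is obtained by merging the two smallest components of $\phi^T$. Therefore
$$d(\phi^0,\phi^T)=H(\phi^T)-H(\phi^0)=2n\kappa\log2. \tag{5}$$
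By [1, Theorem 8] and the monotonicity of $c$, the distribution $\phi^0$ is an optimal approximation of $\phi^T$ on $n$ symbols.

**Theorem 1** *Suppose $n$ is sufficiently large and $\eta\le\kappa/8$. If $\{\phi^0,\dots,\phi^T\}$ has a $(C,\eta)$-realization, then $C\ge\log_2n-2$.*

The proof uses a lemma which says that a symbol of isolated size cannot change its identity cheaply.

**Lemma 2** *Let $X,Y$ take values in a common set, with distributions $\phi,\psi$. Put $v=v(X,Y)$ and $p_i=\Pr\{X=i,\,Y\ne i\}$, and suppose $\phi_i>0$.*

*(a) We have $\phi_iH(Y|X=i)\ge p_i\log(\phi_i/p_i)$.*

*(b) If $\phi_i>2v$ and $|\phi_i-\psi_j|>v$ for all $j\ne i$, then $p_i\le\phi_iH(Y|X=i)$.*

**Proof:** Let $\theta$ be the joint distribution. Part (a) holds because $\theta_{ij}\le p_i$ for $j\ne i$.

For (b), let $\theta_{ij}$ be a largest entry of row $i$. Then
$$\phi_i-\theta_{ij}\le\phi_i\log(\phi_i/\theta_{ij})\le\phi_iH(Y|X=i)\le v. \tag{6}$$
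In particular $\theta_{ij}>v$. The same argument shows that the entries of column $j$, other than a largest one, add up to at most $v$. So $\theta_{ij}$ is the largest entry of its column, and $\psi_j-\theta_{ij}\le v$.

Both $\phi_i$ and $\psi_j$ now lie in $[\theta_{ij},\theta_{ij}+v]$. This forces $j=i$, and (6) gives the claim. ∎

**Proof (of Theorem 1):** We may assume $C\le\log_2n$. Let $X_t$ be the random variable assigned to $\phi^t$.

We pass from $\phi^t$ to $\phi^{t+1}$ by splitting a mass $\kappa/T$ off each of $n$ components and merging these masses into the last component. By (1),
$$d(\phi^t,\phi^{t+1})\le\frac{2n\kappa}T\log\frac{eT}\kappa=O\Big(\frac\kappa{\log^2n}\Big).$$
Hence $v(X_t,X_{t+1})<\kappa/4$ for large $n$.

Let $i\le n-1$. Then $\phi^t_i\ge(n+1)\kappa$, and $|\phi_i^t-\phi_j^{t+1}|\ge\kappa/2$ for every $j\ne i$. So Lemma 2(b) applies, and
$$\sum_{i<n}\Pr\{X_t=i,\,X_{t+1}\ne i\}\le H(X_{t+1}|X_t)<\kappa/4.$$
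Put $p_i=\Pr\{X_0=i,\,X_T\ne i\}$. Summing over $t$ gives $\sum_{i<n}p_i\le T\kappa/4$. Thus at most $\lceil\log n\rceil^3$ of the indices $i<n$ have $p_i>n\kappa/e$.

On the other hand, $p_i\ge\phi^0_i-\phi^T_i=\kappa$. The function $p\log(n\kappa/p)$ is increasing on $[\kappa,n\kappa/e]$, and $\phi_i^0\ge n\kappa$. So Lemma 2(a) gives
$$H(X_T|X_0)\ge\big(n-1-\lceil\log n\rceil^3\big)\,\kappa\log n.$$
By the chain rule and (5), $v(X_0,X_T)=2H(X_T|X_0)-2n\kappa\log2$. This must be at most $2Cn\kappa\log2+\kappa/8$. Therefore $C\ge\log_2n-1-o(1)$. ∎

## 3.2 Consequences

The example has $T+1=n^{1+o(1)}$ members, and it tolerates an additive error of order $n^{-2}$. Choosing $n$ as large as possible gives the following.

**Corollary 1** *As $k\to\infty$ and $\eta\to0$ respectively,*
$$C_k(0)\ge(1-o(1))\log_2k,\qquad C_\infty(\eta)\ge\tfrac12\log_2(1/\eta)-O(1).$$

# 4 Realizing $k$ Distributions

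**Theorem 2** *For $k\ge2$, we have $C_k(0)=O(\log^3k)$.*

The proof has two stages. The first chooses a correspondence between the symbols of all $k$ distributions. The second averages many couplings that respect this correspondence. Throughout this section, $L=1+\log k$.

## 4.1 Choosing Many Trees

Let $D$ be a pseudometric on $k$ points, and let $\mathcal T$ be a tree with these points as its vertices. Write $D^{\mathcal T}(x,y)$ for the sum of $D$ over the edges of the path from $x$ to $y$.

We use the theorem of Fakcharoenphol, Rao and Talwar [13], with auxiliary vertices removed as in Gupta [14]: *There is $\sigma=O(\log k)$ such that every such $D$ admits a random tree with $\mathbb E\,D^{\mathcal T}(x,y)\le\sigma D(x,y)$ for all $x,y$.* The use of random trees to build couplings comes from [9, 12], and the replacement of a random tree by a short list of trees from [15].

**Lemma 3** *Let $D_1,\dots,D_B$ be pseudometrics on $k$ points. Let $D$ be a function on pairs such that $\sum_bD_b\le D$, and $D_b\le D/k^4$ for every $b$. Then there are trees $\mathcal T_1,\dots,\mathcal T_B$ with*
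$$\sum_bD_b^{\mathcal T_b}\le4\sigma D\quad\text{on every pair.}$$

**Proof:** Draw the trees independently. Condition each on the event that $D_b^{\mathcal T_b}\le\sigma k^2D_b$ on all pairs. By Markov's inequality this event has probability at least $1/2$.

Fix a pair with $D>0$. Its summands are independent, each lies in $[0,\sigma D/k^2]$, and their total mean is at most $2\sigma D$. The variance of the sum is therefore at most $2\sigma^2D^2/k^2$. By Chebyshev's inequality, the sum exceeds $4\sigma D$ with probability at most $1/(2k^2)$. Pairs with $D=0$ have sum zero. A union bound finishes the proof. ∎

## 4.2 Matching Up the Symbols

Suppose the $k$ distributions are sorted and distinct, and have at most $n$ components. Pad them with zeros to length $r=n^2$. Put
$$\omega_L(x,y)=\omega(x,y)+L|x-y|,$$
and let $\Omega_L$ be its sum over components. For an interval $I\subseteq\{1,\dots,r\}$ and sorted vectors $\phi,\psi$, define
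$$M_I(\phi,\psi)=\min_\pi\sum_{i\in I}\omega_L(\phi_i,\psi_{\pi(i)}),$$
where $\pi$ ranges over the permutations of $I$. This is a pseudometric.

The next lemma shows that confining a matching to $B$ intervals costs only $\log B$.

**Lemma 4** *If $I_1,\dots,I_B$ are disjoint intervals, then for any two members of the family,*
$$\sum_{b=1}^BM_{I_b}(\phi,\psi)\le5(L+\log B)\,d(\phi,\psi).$$

**Proof:** An optimal joint distribution $\theta$ has at most $r$ components. It is reached from $\phi$, and also from $\psi$, by a sequence of splits. The costs of all these splits add up to $2H(\theta)-H(\phi)-H(\psi)=d(\phi,\psi)$. By the triangle inequality, it suffices to treat two sorted vectors of length $r$ such that $\psi$ arises from $\phi$ by splitting $S=a+a'$ into $a\le a'$.

Let $S$ occupy position $i_0$ in $\phi$. Let $a'$ and $a$ occupy positions $i_1<i_2$ in $\psi$, where $i_0\le i_1$. The two vectors agree except on two ranges.

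- On $[i_0,i_1]$, the vector $\psi$ is $\phi$ shifted one place to the left, with $S$ removed and $a'$ appended.
- On $[i_2,r]$, the vector $\psi$ is $\phi$ shifted one place to the right, with $a$ inserted and a final zero removed.

On each range the differences $\phi_i-\psi_i$ have one sign, and their absolute values add up to $a$.

On the intersection of $I_b$ with one of these ranges, all entries can be matched exactly except for one pair. The entries of that pair are at most $S$. They differ by $\delta_b$, the sum of $|\phi_i-\psi_i|$ over the intersection. Since $\sum_b\delta_b\le a$, inequality (2) with $z=a/B$ shows that each range contributes at most
$$\sum_b\Big(\delta_b\log\frac{eS}{\delta_b}+L\delta_b\Big)\le a\Big(\log\frac Sa+\log B+1+L\Big).$$
By (1) and $L\ge1$, twice this quantity is at most $5(L+\log B)\,c(a,a')$. ∎

**Lemma 5** *The components of each $\phi$ in the family can be permuted into a vector $x^\phi$ so that, for every pair,*
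$$\Omega_L(x^\phi,x^\psi)=O(L^2)\,d(\phi,\psi).$$

**Proof:** Call an interval $I$ *heavy* if $M_I(\phi,\psi)>d(\phi,\psi)/k^4$ for some pair in the family. Cut $\{1,\dots,r\}$ into consecutive blocks as follows. A block starts with one index, and is extended until it reaches $r$ or the next extension would be heavy. Each block is then either a singleton or not heavy.

Suppose there are $B\ge2$ blocks. Extend every odd-numbered block, other than the last block, by one index. This produces $B'=\lfloor B/2\rfloor$ disjoint heavy intervals. Divide the inequality of Lemma 4 by $d(\phi,\psi)$ and sum over pairs to get
$$B'/k^4\le5k^2(L+\log B').$$
Hence $\log B=O(L)$, and this also holds if $B=1$. Applying Lemma 4 to the blocks themselves gives an absolute constant $A\ge1$ with
$$\sum_bM_{I_b}\le AL\,d. \tag{7}$$

Apply Lemma 3 to the pseudometrics $M_{I_b}$ of the blocks that are not singletons, with $D=AL\,d$. This gives a tree $\mathcal T_b$ for each such block. Root it anywhere. Working outward from the root, permute the entries of each distribution within $I_b$ so that they are optimally matched to the already permuted entries of its parent.

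By the triangle inequality, block $b$ contributes at most $M_{I_b}^{\mathcal T_b}(\phi,\psi)$ to $\Omega_L(x^\phi,x^\psi)$. These contributions add up to at most $4\sigma AL\,d(\phi,\psi)$. The singleton blocks contribute at most $AL\,d(\phi,\psi)$, by (7). ∎

## 4.3 Mixing the Trees

Once the symbols have been matched, averaging couplings costs entropy only on the event that the symbols differ.

**Lemma 6** *Let $\theta^1,\dots,\theta^J$ be couplings of the same two distributions on a common set. Suppose $\theta^j$ has variation of information $v_j$ and off-diagonal mass $p_j$. Then their average has variation of information at most*
$$\frac1J\sum_j\big(v_j+2(1+\log J)\,p_j\big).$$

**Proof:** Let $\theta$ be the average, $x$ its first marginal, and $p$ its off-diagonal mass. The diagonal contributes
$$\sum_i\theta_{ii}\log(x_i/\theta_{ii})\le\sum_i(x_i-\theta_{ii})=p$$
to $H(Y|X)$. Since $\theta\ge\theta^j/J$ entrywise, the other entries contribute at most
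$$\frac1J\sum_j\sum_{i\ne l}\theta^j_{il}\Big(\log\frac{x_i}{\theta^j_{il}}+\log J\Big).$$
Thus $H(Y|X)$ exceeds the average of the corresponding conditional entropies by at most $(1+\log J)p$. The same holds for $H(X|Y)$. ∎

**Proof (of Theorem 2):** Take the vectors $x^\phi$ of Lemma 5. Define $G(\phi,\psi)$ as the minimum of
$$v(X,Y)+L\Pr\{X\ne Y\}$$
over couplings of $x^\phi$ and $x^\psi$. The displayed quantity obeys the triangle inequality for random variables, so gluing shows that $G$ is a pseudometric. Lemmas 1 and 5 give
$$G(\phi,\psi)\le d(\phi,\psi)+4\Omega_L(x^\phi,x^\psi)=O(L^2)\,d(\phi,\psi).$$

Apply Lemma 3 to $J=k^4$ copies of $G/J$, with $D=G$. It gives trees such that $J^{-1}\sum_jG^{\mathcal T_j}\le4\sigma G$. For each $j$, glue couplings that attain $G$ along $\mathcal T_j$. In the resulting joint distribution of all $k$ variables, every pair satisfies $v_j+Lp_j\le G^{\mathcal T_j}$.

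Now average these $J$ joint distributions. Since $2(1+\log J)\le8L$, Lemma 6 gives
$$v(X_\phi,X_\psi)\le32\,\sigma\,G(\phi,\psi)=O(L^3)\,d(\phi,\psi).$$
Undoing the permutations restores the original marginals. ∎

# 5 Realizing All Distributions with a Small Additive Error

**Theorem 3** *For $0<\eta\le1/2$, we have $C_\infty(\eta)=O(\log(1/\eta))$.*

We first construct random variables $Y_\phi$ that vary slowly with $\phi$ but have slightly incorrect distributions. We then correct the distributions.

## 5.1 The Construction

In this section $L\ge2$ is an integer, $\epsilon=2^{-L}$, and $R=2^{3L}$. The common source consists of a uniform random variable $U$ on $(0,1]$ and independent exponential variables $E_i$ and $E_{m,l}$ for the races.

For $0<s\le1/R$, write $x=\log_2(1/s)$. For integers $m$, define
$$\chi_m(s)=\max\{0,\,1-|x-m|\},\qquad g_m(s)=2^{m-L}s.$$
The numbers $\chi_m(s)$ add up to one, and at most two of them are nonzero. If $\chi_m(s)>0$, then
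$$m\ge3L,\qquad 2^{-m-1}<s<2^{1-m},\qquad \epsilon/2<g_m(s)<2\epsilon.$$
Cut $\chi_m$ into pieces of size $g_m$ by setting
$$w_{m,l}(s)=\min\{\chi_m,\ l\,g_m\}-\min\{\chi_m,\ (l-1)g_m\},\qquad l=1,\dots,2^{L+1}.$$
These weights also add up to one.

The weights are continuous and piecewise smooth in $x$. For each $m$, the absolute derivatives of the complete pieces add up to at most $\chi_m\log2$. The absolute derivative of the incomplete piece is at most $1+\chi_m\log2$. Summing over the two relevant values of $m$ gives
$$\|w(s)-w(s')\|_1\le4|\log_2(s/s')|\le6|\log(s/s')|. \tag{8}$$

Let $\phi$ be sorted and padded with zeros as necessary, and put $h_\phi=\phi_1+\dots+\phi_R$. Define $Y_\phi$ as follows.

1. If $U\le h_\phi$, let $Y_\phi$ be the winner of the race with weights $\phi_1,\dots,\phi_R$. We call this a **head** symbol.
2. If $U>h_\phi$, then $s_\phi(U)\le1/R$. Let $(m,l)$ be the winner of the race with weights $w(s_\phi(U))$. Let $J$ be the half-open dyadic interval of length $2^{L-m}$ that contains $U$. Set $Y_\phi=(m,l,J)$. We call this a **tail** symbol of level $m$.

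The idea is that $U$ supplies most of the description of a tail symbol, and this part is shared by nearby distributions. Only about $L$ bits are left to the race.

## 5.2 Analysis of the Construction

**Lemma 7** *For all sorted $\phi,\psi$, we have $v(Y_\phi,Y_\psi)=O\big(L\,\Lambda(\phi,\psi)+\epsilon\big)$.*

**Proof:** Write $\rho,\Lambda$ for the distances between $\phi$ and $\psi$, and let $p=\Pr\{Y_\phi\ne Y_\psi\}$. One symbol is a head and the other a tail with probability $|h_\phi-h_\psi|\le\rho$. By (3), they are different heads with probability at most $2\rho$. By (3) and (8), they are different tails with probability at most $6\Lambda$. Thus $p\le9\Lambda$, by Lemma 1(a).

When the symbols differ, we describe $Y_\psi$ by a prefix code that depends on $Y_\phi$. Let $m$ be the level of $Y_\phi$, with $m=3L$ for a head. One bit says whether $Y_\psi$ is a head, in which case $3L$ more bits suffice. A tail $(m',l',J')$ is described in three parts.

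- The level $m'$ takes $|m'-m|+2$ bits.
- The index $l'$ takes $L+1$ bits.
- If $Y_\phi$ is a tail, its interval and $J'$ both contain $U$, so $J'$ takes at most $|m'-m|$ bits. If $Y_\phi$ is a head, $J'$ takes $m'-L=|m'-m|+2L$ bits.

The total is at most $3L+4+2|m'-m|$ bits.

Put $x_\phi=\log_2(1/s_\phi(U))$, and define $x_\psi$ similarly. Then $\mathbb E|x_\phi-x_\psi|=\Lambda/\log2$. If both symbols are tails, then $|m'-m|\le2+|x_\phi-x_\psi|$. If $Y_\phi$ is a head and $Y_\psi$ is a tail, then
$$|m'-m|\le1+L+|x_\phi-x_\psi|+(x_\phi-4L)_+ .$$
The last term contributes little, because
$$\mathbb E\big[(x_\phi-4L)_+;\ U\le h_\phi\big]=\sum_{i\le R}\phi_i\Big(\log_2\frac{2^{-4L}}{\phi_i}\Big)_+\le R\,2^{-4L}=\epsilon.$$

Finally, by (2), the indicator of $\{Y_\phi\ne Y_\psi\}$ has entropy at most $p\log(e/p)\le p\log(1/\epsilon)+\epsilon$. Adding the expected code length gives $H(Y_\psi|Y_\phi)=O(Lp+\Lambda+\epsilon)$. The other conditional entropy is bounded in the same way. ∎

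**Lemma 8** *The distribution $\tilde\phi$ of $Y_\phi$ satisfies $\Lambda(\phi,\tilde\phi)=O(L\epsilon)$.*

**Proof:** The head symbols have exactly the probabilities $\phi_1,\dots,\phi_R$. On the event $U>h_\phi$, the index of the $\phi$-interval containing $U$ and the symbol $Y_\phi$ form a coupling of the remaining components. Write $s=s_\phi$ and $Z=s(U)/\tilde\phi(Y_\phi)$. Then
$$\Lambda(\phi,\tilde\phi)\le\mathbb E\big[\,|\log Z|;\ U>h_\phi\big]. \tag{9}$$

*Crude bounds on $Z$.* Let $I_m=\{u>h_\phi:\chi_m(s(u))>0\}$. Since $s$ is monotone, this is an interval. Also $\sum_m|I_m|\le2$. For a tail symbol,
$$\tilde\phi(m,l,J)=\int_{J\cap I_m}w_{m,l}(s(u))\,du,\qquad w_{m,l}(s)\le g_m(s)=s/|J|. \tag{10}$$
So this probability is at most $2^{1-m}$, and therefore $Z\ge1/4$.

At most $2^{m-L}|I_m|+2$ dyadic intervals of length $2^{L-m}$ meet $I_m$, and each carries at most $2^{L+1}$ symbols of level $m$. Each such symbol contributes at most $2^{1-m}$ to the expectation of $Z$. Hence
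$$\mathbb E[Z;\ U>h_\phi]\le\sum_{m\ge3L}\big(4|I_m|+2^{L+3-m}\big)\le9. \tag{11}$$

*Most symbols have nearly the right size.* Call an interval $J$ of length $2^{L-m}$ *regular* if $J\subseteq I_m$ and $\log_2s$ varies by at most $\epsilon$ on $J$. The monotone function $\log_2s$ varies by at most 2 on $I_m$. So at most $2+2/\epsilon$ irregular intervals of this length meet $I_m$. The probability that $Y_\phi$ is a tail with an irregular interval is thus at most
$$\sum_{m\ge3L}(2+2^{L+1})\,2^{L-m}\le8\epsilon.$$

Suppose that $Y_\phi=(m,l,J)$ with $J$ regular, and that
$$l\,g_m(s(U))\le\chi_m(s(U))-2\epsilon. \tag{12}$$
As $U$ is replaced by any other point of $J$, the left side increases by at most $2^\epsilon-1\le\epsilon$, and $\chi_m$ decreases by at most $\epsilon$. So $w_{m,l}=g_m$ throughout $J$. By (10), $\tilde\phi(Y_\phi)$ is then the average of $s$ over $J$, and $|\log Z|\le\epsilon$.

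Given $U$, the pieces that violate (12) have total weight at most $2\epsilon+g_m\le4\epsilon$ at each of at most two levels. Consequently $|\log Z|\le\epsilon$ on the event $U>h_\phi$, except on a subevent of probability at most $16\epsilon$.

On that subevent we use $Z\ge1/4$ to write
$$|\log Z|\le\log(16Z)\le\log(16/\epsilon)+\epsilon Z.$$
By (11), the right side of (9) is at most $\epsilon+16\epsilon\log(16/\epsilon)+9\epsilon=O(L\epsilon)$. ∎

**Proof (of Theorem 3):** For $L$ larger than an absolute constant, Lemmas 8 and 1(c) give $d(\phi,\tilde\phi)=O(L^2\epsilon)$.

Add one more independent uniform random variable to the common source. Use it to generate $X_\phi$ from $Y_\phi$ according to an optimal coupling of $\phi$ and $\tilde\phi$. Then $X_\phi$ has distribution exactly $\phi$, and $v(X_\phi,Y_\phi)=O(L^2\epsilon)$. The triangle inequality, Lemma 7 and Lemma 1(a) give
$$v(X_\phi,X_\psi)\le O(L)\,d(\phi,\psi)+O(L^22^{-L}).$$
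A choice of $L=O(\log(1/\eta))$ makes the last term at most $\eta$. ∎

## 5.3 Cases in Which the Bounds Match

**Corollary 2**

*(a) As $\eta\to0$, we have $C_\infty(\eta)=\Theta(\log(1/\eta))$.*

*(b) For fixed $\gamma>0$ and $k\to\infty$, we have $C_k(k^{-\gamma})=\Theta(\log k)$, with constants depending on $\gamma$.*

*(c) Let $\mathcal F_q$ consist of the distributions whose components have a common denominator of at most $q$. As $q\to\infty$, the infimum of those $C$ for which $\mathcal F_q$ has a $(C,0)$-realization is $\Theta(\log q)$.*

**Proof:** Part (a) combines Corollary 1 and Theorem 3.

In (b), the upper bound is Theorem 3. For the lower bound, apply Theorem 1 with the largest $n$ such that $T+1\le k$ and $\kappa/8\ge k^{-\gamma}$.

In (c), distinct sorted members of $\mathcal F_q$ satisfy $d\ge\rho\ge q^{-2}$. So Theorem 3 with $\eta=q^{-2}$ gives the upper bound. For the lower bound, note that the distributions in Theorem 1 have the common denominator $T/\kappa=n^{3+o(1)}$. ∎

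# 6 Conclusions

We have studied how far the gluing argument of [1] can be extended, from a tree of optimally coupled pairs to all pairs at once. No constant factor is possible, even for the distributions on a line segment between a model and its optimal reduction. Nevertheless the loss grows slowly, and it can be bounded without reference to the cardinalities of the underlying finite sets. With a small additive error $\eta$, the optimal factor has order $\log(1/\eta)$.

With no additive error, we have proved only that
$$(1-o(1))\log_2k\le C_k(0)\le O(\log^3k).$$
Two of the three logarithms in the upper bound come from the two uses of trees. The third comes from cutting into blocks and mixing. We do not know which of them can be removed. We have also not addressed the computational cost of the constructions, which use optimal couplings as ingredients.

# References

[1] M. Vidyasagar, "A metric between probability distributions on finite sets of different cardinalities and applications to order reduction," *IEEE Trans. Automat. Control*, 2012; arXiv:1104.4521.

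[2] M. Meilă, "Comparing clusterings: an information based distance," *J. Multivariate Anal.*, 2007.

[3] M. Kovačević, I. Stanojević and V. Šenk, "On the entropy of couplings," *Inform. and Comput.*, 2015.

[4] F. Cicalese, L. Gargano and U. Vaccaro, "Minimum-entropy couplings and their applications," *IEEE Trans. Inform. Theory*, 2019.

[5] C. T. Li, "Efficient approximate minimum entropy coupling of multiple probability distributions," *IEEE Trans. Inform. Theory*, 2021.

[6] S. Compton, D. Katz, B. Qi, K. Greenewald and M. Kocaoglu, "Minimum-entropy coupling approximation guarantees beyond the majorization barrier," *AISTATS*, 2023.

[7] S. Compton, "Efficient ε-approximate minimum-entropy couplings," arXiv:2509.19598.

[8] H. Wang, "The approximation complexity of minimum-entropy and concave-cost couplings," arXiv:2612.12535.

[9] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields," *J. ACM*, 2002.

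[10] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables," arXiv:1903.00632.

[11] C. T. Li and V. Anantharam, "Pairwise multi-marginal optimal transport and embedding for earth mover's distance," arXiv:1908.01388.

[12] M. Charikar, "Similarity estimation techniques from rounding algorithms," *STOC*, 2002.

[13] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. System Sci.*, 2004.

[14] A. Gupta, "Steiner points in tree metrics don't (really) help," *SODA*, 2001.

[15] M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," *FOCS*, 1998.

[16] G. Valiant and P. Valiant, "Instance optimal learning of discrete distributions," *STOC*, 2016.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, 2018.

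[18] Y. Shkel and A. K. Yadav, "Information spectrum converse for minimum entropy couplings and functional representations," *ISIT*, 2023.
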